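# Optimal Test-Data Piling Beyond the Sample Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Ahn and Jung showed that, under heterogeneous spiked covariance models with fixed sample size, projected test data concentrate on two parallel affine subspaces. They also found the direction in the span of the centered training data that separates the two piles most widely. We show that a wider separation is available outside this span, and we determine its exact limit for Gaussian data. Under their distributional assumptions, we construct from the training data a subspace and two parallel affine subspaces on which test data concentrate. The distance between these is asymptotically never smaller than theirs, and it can be larger by an arbitrary factor. For Gaussian classes with unknown, unequal and correlated noise covariances, we find the largest distance attainable by any procedure that ignores the origin and the labeling of the variables. An explicit algorithm attains it, and the optimal direction is asymptotically unique. When the noise variances are constant within each class, the earlier direction is optimal exactly when the entries of the mean difference and of the loadings have a centered normal limiting distribution.

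## 1. Introduction

In high dimensions, a predictor that fits its training sample exactly may still predict well (Bartlett et al., 2020). For linear classification this can be studied geometrically in the High-Dimension Low-Sample-Size (HDLSS) regime of Hall et al. (2005), where the dimension $p$ diverges and the sample size $n$ stays fixed. The maximal data piling direction of Ahn and Marron (2010) maps each training class to one point. Chang et al. (2021) discovered directions that do the same, in the limit, to test data.

**Definition 1.1 (Second data piling).** A sequence of unit vectors $w\in\mathbb R^p$, independent of the test data, yields *second data piling* if $p^{-1/2}w^\top(Y-Y')\to0$ in probability for independent test observations $Y,Y'$ of the same class. Its *piling distance* is $p^{-1/2}|w^\top(Y_1-Y_2)|$, up to $o_P(1)$, where $Y_k$ is a test observation of class $k$.

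Kim, Ahn and Jung (2022), henceforth KAJ, treat classes with different spiked covariance matrices. Let $\mathcal S_X$ be the sample space, that is, the span of the centered training observations. Their main theorem (Theorem 3.1) gives a subspace $\mathcal S\subset\mathcal S_X$ in which test data concentrate on two parallel affine subspaces, which we call flats. Their Theorems 4.1 and 4.2 show that a common normal of these flats has the largest piling distance among directions in $\mathcal S_X$. We denote that distance by $D_0$.

We ask how far apart the flats can be when the restriction to $\mathcal S_X$ is removed. Some restriction is needed, since a procedure could otherwise output the best population direction of one particular model. We require only that it ignore the origin and the labeling of the variables.

**Definition 1.2 (Symmetric subspace).** A measurable map from $p\times n$ data matrices $X$ to subspaces $\mathcal V(X)\subset\mathbb R^p$ is *symmetric* if
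$$\mathcal V(\Pi X+a1_n^\top)=\Pi\,\mathcal V(X)$$
for every permutation matrix $\Pi$ and every $a\in\mathbb R^p$. The map may use independent randomization, and it may be chosen with knowledge of the true parameters.

The sample space is symmetric. So is the span of a direction obtained by thresholding or shrinking the centered data variable by variable.

### 1.1. Main Contributions

Our main theorem (Theorem 3.1) replaces $\mathcal S$ by a subspace built from denoised training data. Its dimension is $m+1$, where $m$ is the dimension of the common leading eigenspace. Both the subspace and the two flats are computed from the data.

Under the distributional assumptions of KAJ, the distance between the flats is asymptotically at least $D_0$. It is strictly larger whenever the mean difference or a loading vector has a nonzero limiting average, and the ratio is unbounded over the model (Proposition 5.2).

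For Gaussian data we attain a distance $D_*$, given by an explicit formula, and prove that no symmetric subspace does better. The noise may have any covariance matrices with eigenvalues bounded away from zero and infinity. The optimal direction is asymptotically unique and gives perfect classification (Theorem 4.1). Theorem 5.1 shows that the improvement over $D_0$ is strict except in a normal case. In particular, it is strict for each of the four strongly spiked designs in the simulation study of KAJ.

| Subspace | Distribution | Distance between flats | Optimal among |
|---|---|---|---|
| $\mathcal S$ of KAJ | general | $D_0$ | directions in $\mathcal S_X$ |
| Algorithm 1 | general | $D(\mathcal S_X+\mathcal F)$, see (3.1) | directions in $\mathcal S_X+\mathcal F$, for a learned space $\mathcal F$ |
| Algorithm 2 | Gaussian | $D_*$, see (3.6) | all symmetric subspaces |

As in KAJ, optimality refers to the limiting piling distance. We make no claim about the rate at which the misclassification probability vanishes, and we do not determine the exact optimum for non-Gaussian noise.

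### 1.2. Related Works

Second data piling was extended to several classes with a common covariance by Kim et al. (2024). Aoshima and Yata (2019) and Nakayama (2026) remove estimated spikes before classifying, and obtain consistency as the sample size grows.

Leaving the sample space is known to help in eigenvector estimation. Goldberg and Kercheval (2023) and Seong et al. (2026) combine sample eigenvectors with a fixed target subspace. Algorithm 1 uses this idea, with a target that may be learned from the data. Empirical Bayes denoising has been used for classification by Greenshtein and Park (2009), and for principal components with $n$ proportional to $p$ by Zhong et al. (2022). Our problem has an additional constraint: the direction must become orthogonal to an eigenspace that, with $n$ fixed, cannot in general be estimated consistently.

The benchmark $D_*$ comes from the compound decision theory of Robbins (1951). For independent observations, the comparison of permutation-equivariant and coordinatewise rules was studied by Hannan and Robbins (1955), Greenshtein and Ritov (2009), Han and Niles-Weed (2024), and Liang and Han (2025). We need a version for subspaces, with correlated noise and unbounded parameters, and prove it as Lemma D.1. Han and Zhang (2026) study empirical Bayes estimation under correlated Gaussian noise.

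Our algorithms borrow three further ideas. The first is regression on held-out replicates (Ignatiadis et al., 2023). The second is regression between independent Gaussian components of the data (Ignatiadis and Sun, 2024). The third is random Fourier features (Rahimi and Recht, 2007). Identity (C.3) below serves the same purpose as Tweedie formulas for unknown variances, such as those of Zhao and Sugasawa (2026).

### 1.3. Organization

Section 2 states the model. Section 3 constructs the signal subspace and gives the main theorem. Section 4 treats the optimal direction, and Section 5 compares it with the best direction in the sample space. All proofs are in the appendices.

## 2. Heterogeneous Covariance Models

The training matrix $X=[X_1,\dots,X_n]$ has $n_k$ columns from class $k$, for $k=1,2$. We write $k(i)$ for the class of $X_i$. Every training or test observation of class $k$ has the form
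$$\mu_k+\sqrt p\,UR_{k,p}\,z+e .$$
Here $U\in\mathbb R^{p\times m}$ has orthonormal columns, $R_{k,p}\in\mathbb R^{m\times m_k}$, $z$ is a vector of scores, and $e$ is noise. The pairs $(z,e)$ are independent across observations and identically distributed within a class. Put
$$\mathcal U=\operatorname{span}(U),\qquad \mu=\mu_1-\mu_2,\qquad \Theta=[\mu,\ \sqrt p\,U].$$

**Assumption 1.** The integers $m,m_k,n_k$ are fixed, with $n_k\ge m_k+2$. Also $R_{k,p}\to R_k$, where $R_k$ has rank $m_k$ and $[R_1,R_2]$ has rank $m$. Finally,
$$p^{-1}\Theta^\top\Theta\to\Gamma=\begin{pmatrix}\delta^2&\gamma^\top\\ \gamma&I_m\end{pmatrix},\qquad \delta_\perp^2:=\delta^2-\|\gamma\|^2>0 .$$

**Assumption 2.** The scores do not depend on $p$, have mean zero, and have a density. The noise of class $k$ has mean zero and covariance $\Psi_k$, with $\operatorname{tr}\Psi_k=O(p)$ and $p^{-1}\|e\|^2\to\tau_k^2>0$ in probability. Whenever $q_p=o(p)$, the $q_p$ largest eigenvalues of $\Psi_k$ have sum $o(p)$.

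The model of KAJ satisfies these assumptions when $n_k\ge m_k+2$, a condition that their estimator of $\tau_k^2$ also requires. To see this, take $z$ to be the principal component scores of the strong spikes, absorb the spike sizes into $R_{k,p}$, and let $e$ be the remainder. The convergence of $p^{-1}\|e\|^2$ is the law of large numbers that they derive from $\rho$-mixing. A class with only weak spikes has $m_k=0$.

The next assumption is used only where it is named.

**Assumption 3.** The vectors $z\sim N(0,I_{m_k})$ and $e\sim N(0,\Psi_k)$ are independent, and $\underline\psi I_p\preceq\Psi_k\preceq\overline\psi I_p$ for constants $0<\underline\psi\le\overline\psi<\infty$.

As in the algorithms of KAJ, the numbers $m_1,m_2,m$ are inputs. All other parameters are unknown.

Write $X=S+E$, where $E=[e_1,\dots,e_n]$. Let $J_k$ be the diagonal $n\times n$ indicator matrix of class $k$, and set
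$$H_k=J_k-n_k^{-1}J_k1_n1_n^\top J_k,\qquad H=H_1+H_2,\qquad T=\tau_1^2J_1+\tau_2^2J_2 .$$
Let the columns of $Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $1_n^\perp$, so that $\mathcal S_X=\operatorname{span}(XQ)$. Let $A_p$ have $i$th row $(1\{k(i)=1\},\ z_i^\top R_{k(i),p}^\top)$, and put $M_p=Q^\top A_p$. Then
$$XQ=\Theta M_p^\top+EQ. \tag{2.1}$$

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $O_P$ and $o_P$ refer to this norm. We write $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$. For a matrix $B$, $P_B$ is the projection onto its column space.

## 3. Data Piling of Independent Test Data

### 3.1. Illustration

Let $\mathcal V$ have dimension $o(p)$ and be independent of the test data. The map $p^{-1/2}P_{\mathcal V}$ removes the noise of a test observation. Class $k$ therefore concentrates on the flat $p^{-1/2}P_{\mathcal V}(\mu_k+\mathcal U)$. The distance between the two flats is
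$$D(\mathcal V)=\mathsf d\big(p^{-1}\Theta^\top P_{\mathcal V}\Theta\big),\qquad \mathsf d(\Lambda):=\min_{v:\,v_1=1}(v^\top\Lambda v)^{1/2}. \tag{3.1}$$
The task is to make this distance large while remaining able to locate the flats from the data.

For the sample space, Lemma A.1 gives $D(\mathcal S_X)\to D_0$ in probability, where
$$D_0=\frac{\delta_\perp^2}{\{\delta_\perp^2+\kappa+(\gamma+r)^\top\Omega^{-1}(\gamma+r)\}^{1/2}} . \tag{3.2}$$
Here $\bar z_k$ is the mean score of class $k$, and
$$\kappa=\frac{\tau_1^2}{n_1}+\frac{\tau_2^2}{n_2},\qquad r=R_1\bar z_1-R_2\bar z_2,\qquad \Omega=\sum_{k=1}^2\tau_k^{-2}\sum_{k(i)=k}R_k(z_i-\bar z_k)(z_i-\bar z_k)^\top R_k^\top .$$
This is the maximal piling distance of KAJ.

**Example 1.** Let $m=0$ and $e\sim N(0,\tau_k^2I_p)$. Suppose that half of the entries of $\mu$ equal $\delta$ and the others equal $-\delta$. Then $D_0^2$ falls short of $\delta^2$ by $\delta^2\kappa/(\delta^2+\kappa)$.

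Let $d$ be the sample mean difference, and consider the direction with entries proportional to the posterior means $\delta\tanh(\delta d_j/\kappa)$. Its squared piling distance falls short of $\delta^2$ by the Bayes risk for one entry. Comparison with the estimator $\delta\operatorname{sign}(d_j)$ bounds this risk by $2\delta^2e^{-\delta^2/(2\kappa)}$, which is far smaller when $\kappa$ is small.

When $m\ge1$, transforming the entries of a piling direction in this way generally destroys its orthogonality to $\mathcal U$. We therefore denoise the whole training matrix first.

### 3.2. Construction of the Signal Subspace

Given an estimate $\hat E$ of $E$, put $\hat X=X-\hat E$. Let $\hat\mu_k$ be the mean of the columns of $\hat X$ in class $k$, and let $\hat{\mathcal U}$ be spanned by the $m$ leading left singular vectors of $\hat XH$. Define a number $\hat D\ge0$, a unit vector $\hat w$, a subspace and two flats by
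$$\hat D\hat w=p^{-1/2}(I-P_{\hat{\mathcal U}})(\hat\mu_1-\hat\mu_2),\qquad \hat{\mathcal S}=\hat{\mathcal U}\oplus\operatorname{span}(\hat w),\qquad \hat{\mathcal L}_k=p^{-1/2}P_{\hat{\mathcal S}}\hat\mu_k+\hat{\mathcal U}. \tag{3.3}$$
The flats are parallel and lie at distance $\hat D$. Apart from the truncation to rank $m$, $\hat w$ is the ordinary maximal data piling direction of the denoised data.

The estimate $\hat E$ need not be consistent. It is enough that it be *calibrated*, by which we mean
$$\hat E=O_P(\sqrt p),\qquad [XQ,\ \hat EQ]^\top(E-\hat E)=o_P(p). \tag{3.4}$$

We give two calibrated estimates. Consider $H_kX^\top XH_k$ as an operator on the range of $H_k$. Let $\hat N_k$ project onto the eigenvectors for its $n_k-m_k-1$ smallest eigenvalues, and put
$$\hat N=\hat N_1+\hat N_2,\qquad \hat T=\sum_{k=1}^2\frac{\|X\hat N_k\|^2}{p\,(n_k-m_k-1)}J_k .$$

**Algorithm 1 (Hold-out denoising).** Fix a set $\mathcal O$ containing $m_k+1$ indices from each class $k$, and let $\mathcal R$ be its complement. Let $\mathcal F$ be any subspace computed from $(X_i)_{i\in\mathcal R}$, of dimension at most $q_p=o(p)$.

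1. Enlarge $\mathcal F$ by the differences $X_i-X_{i'}$ with $i,i'\in\mathcal R$. This does not change $\mathcal S_X+\mathcal F$.
2. Let $\hat E_1$ have zero columns in $\mathcal O$, and let its columns in $\mathcal R$ be those of $P_{\mathcal F}X\hat N_{\cdot\mathcal R}(\hat N_{\mathcal R\mathcal R})^{-1}$.
3. Fix $i_0\in\mathcal R$. Let $C$ be the contrast matrix for which $XC$ has columns $X_i-X_{i_0}$, $i\in\mathcal O$. Put $Z=(I-P_{\mathcal F})XC$.
4. Return $\hat E=\hat E_1+Z(Z^\top Z)^{-1}C^\top(p\hat T-X^\top\hat E_1)$.

For instance, $\mathcal F$ may contain $1_p$, the coordinate axes of selected variables, or nonlinear transforms of the observations in $\mathcal R$. The second algorithm holds out no observation.

**Algorithm 2 (Fourier denoising).** Let $\omega_1,\omega_2,\dots$ be independent $N(0,I_{n-1})$ vectors, independent of the data. Put $t_l=Q\omega_l$ and $L=\lceil\log p\rceil$.

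1. Let $F\in\mathbb R^{p\times2L}$ have columns $\cos(Xt_l)$ and $\sin(Xt_l)$ for $l\le L$, computed entrywise.
2. For each column $f$ of $F$, with frequency $t$, let the corresponding row of $\hat\Xi\in\mathbb R^{2L\times n}$ be $f^\top X\hat B_t$, where
$$\hat B_t=\sum_{k=1}^2\frac{\hat N_k\,t\,t^\top J_k}{t^\top\hat N_k\,t}.$$
3. Return $\hat E=F(F^\top F+\sqrt p\,I)^{-1}\hat\Xi$.

The proofs show that the inverses and eigenspaces above are well defined with probability tending to one. On the remaining event we set $\hat{\mathcal S}=\hat{\mathcal U}=\{0\}$ and $\hat w=0$. The subspace produced by Algorithm 2 is then symmetric.

### 3.3. Main Theorem

We first define the optimal distance. Let $\theta_j^\top$ be the $j$th row of $\Theta$, and let $\psi_j=((\Psi_1)_{jj},(\Psi_2)_{jj})$. Let $G_p$ be the empirical distribution of the $p$ pairs $(\theta_j,\psi_j)$. Under Assumption 3, given the training scores, a variable chosen uniformly at random follows the model
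$$(\theta,\psi)\sim G_p,\qquad \varepsilon\mid\theta,\psi\sim N(0,T_\psi),\qquad x=M_p\theta+Q^\top\varepsilon, \tag{3.5}$$
where $T_\psi=\psi^{(1)}J_1+\psi^{(2)}J_2$ for $\psi=(\psi^{(1)},\psi^{(2)})$. Write $\mathsf E_p$ for expectation in this model, and set
$$\eta_p(x)=\mathsf E_p(\theta\mid x),\qquad \Gamma_*=\mathsf E_p\,\eta_p(x)\eta_p(x)^\top,\qquad D_*=\mathsf d(\Gamma_*). \tag{3.6}$$
Thus $D_*$ depends on $p$ and on the training scores. We do not assume that $G_p$ converges.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. Let $\hat E$ be given by Algorithm 1 or, if Assumption 3 also holds, by either algorithm.*

*(i) For a test observation $Y$ of class $k$,*
$$\inf_{a\in\hat{\mathcal L}_k}\big\|p^{-1/2}P_{\hat{\mathcal S}}Y-a\big\|\xrightarrow{P}0 .$$
*Moreover, $\hat D\ge D_0-o_P(1)$.*

*(ii) For Algorithm 1, $\hat D=D(\mathcal S_X+\mathcal F)+o_P(1)$.*

*(iii) For Algorithm 2, $\hat D=D_*+o_P(1)$.*

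*(iv) Suppose that Assumption 3 holds. Let $\mathcal V$ be any symmetric subspace, and let $\mathcal L_1,\mathcal L_2\subset\mathcal V$ be parallel flats of a common dimension at most $m$, all chosen independently of the test data. If the convergence in (i) holds for $\mathcal V,\mathcal L_1,\mathcal L_2$, then*
$$\operatorname{dist}(\mathcal L_1,\mathcal L_2)\le D_*+o_P(1).$$

In (ii), the observations in $\mathcal O$ are withheld only from the choice of $\mathcal F$. The whole sample space still contributes to the distance.

In (iii) and (iv), $D_*$ depends on $\Psi_1,\Psi_2$ only through their diagonals. Correlations in the noise therefore do not change the optimal distance.

## 4. The Second Maximal Data Piling Direction

KAJ maximize the piling distance over directions in $\mathcal S_X$. We now maximize it over directions in any symmetric subspace of dimension $o_P(p)$. This class contains theirs. It also contains every direction whose own span is symmetric.

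**Theorem 4.1.** *(i) In the setting of Theorem 3.1, for a test observation $Y$ of class $k$,*
$$p^{-1/2}\hat w^\top\Big(Y-\frac{\hat\mu_1+\hat\mu_2}{2}\Big)=(-1)^{k-1}\frac{\hat D}{2}+o_P(1).$$
*Hence $\hat w$ yields second data piling, and classification by the sign of the left side has error probability tending to zero.*

*(ii) Suppose that Assumptions 1–3 hold, and let $\hat w$ come from Algorithm 2. If $w$ yields second data piling and lies in a symmetric subspace of dimension $o_P(p)$, then*
$$p^{-1/2}w^\top(Y_1-Y_2)=D_*\,w^\top\hat w+o_P(1).$$
*In particular, the piling distance of $w$ is at most $D_*+o_P(1)$. It equals $D_*+o_P(1)$ if and only if $\min(\|w-\hat w\|,\|w+\hat w\|)\to0$ in probability.*

The midpoint rule in (i) needs no separate bias correction when $\tau_1\ne\tau_2$. Part (ii) also shows that the second maximal data piling direction of KAJ makes an angle with $\hat w$ whose cosine is $D_0/D_*+o_P(1)$.

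## 5. Comparison with Directions in the Sample Space

The sequence $G_p$ is tight, so the convergence assumed in the next theorem always holds along subsequences.

**Theorem 5.1.** *Suppose that Assumptions 1–3 hold and that $G_p$ converges weakly to $G$. Then $D_*$ converges almost surely to a limit $D_\infty\ge D_0$.*

*(i) We have $D_\infty>D_0$ almost surely, unless under $G$ the conditional law of $\theta$ given $\psi$ is centered normal, possibly degenerate, for almost every $\psi$. In particular, the inequality is strict if the entries of $\Theta$ are uniformly bounded.*

*(ii) Suppose that $\psi$ is constant under $G$. If $\theta\sim N(0,\Gamma)$ under $G$, then $D_\infty=D_0$ almost surely. Otherwise $D_\infty>D_0$ almost surely.*

In Settings II–V of KAJ, the mean difference and the loadings are bounded and piecewise constant, so (i) applies.

**Remark 1.** Suppose that $\psi_j=(\tau_1^2,\tau_2^2)$ for all $j$. Then (3.5) has a sufficient statistic $y\sim N(\theta,V_p)$, where $V_p^{-1}=M_p^\top(Q^\top TQ)^{-1}M_p$. Let $\mathcal I_p$ be the Fisher information matrix for location of the marginal law of $y$. The identity of Brown (1971) gives the Bayes risk matrix as $V_p-V_p\mathcal I_pV_p$. With $\Gamma_0$ as in Lemma A.1, it follows that
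$$\Gamma_*-\Gamma_0=V_p\{\mathcal I_p-(\mathsf E_p\,yy^\top)^{-1}\}V_p+o(1).$$
The gain over the sample space is thus governed by the slack in the Cramér–Rao inequality.

Strict gains do not require Gaussian data.

**Proposition 5.2.** *Suppose that Assumptions 1 and 2 hold, and use Algorithm 1.*

*(i) If $1_p\in\mathcal F$ and $p^{-1}\Theta^\top1_p\to\bar\theta\neq0$, then $\hat D\ge D_1-o_P(1)$, where $D_1$ does not depend on $p$ and $D_1>D_0$ almost surely.*

*(ii) Suppose that the entries of $\sqrt p\,U$ are uniformly bounded and that $\mu$ has $o(q_p)$ nonzero entries, where $q_p=o(p)$. Let $d$ be the mean difference computed from $\mathcal R$, and let $\mathcal F$ be spanned by the $q_p$ coordinate axes with the largest $|d_j|$. Then $\hat D\to\delta$ in probability, and*
$$\delta/D_0\ge(1+\kappa/\delta^2)^{1/2}.$$

In (ii) the flats are as far apart as the scaled population means. The ratio $\delta/D_0$ tends to infinity as $\delta^2/\kappa\to0$.

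## Appendix A. Preliminary Results

The function $\mathsf d$ is monotone in the positive semidefinite order. For $\Lambda\succ0$ we have $\mathsf d(\Lambda)^{-2}=\iota^\top\Lambda^{-1}\iota$, where $\iota=(1,0,\dots,0)^\top$. The minimizer in (3.1) is then unique and proportional to $\Lambda^{-1}\iota$.

We use the following consequence of Davis and Kahan (1970) and Wedin (1972). Suppose that the leading eigenvalues or singular values of a matrix are separated from the others by a gap $g$. Then a perturbation of norm $\epsilon<g/4$ changes the associated projection by $O(\epsilon/g)$ in operator norm, uniformly in the dimension.

Let $c=J_11_n/n_1-J_21_n/n_2$. Let $W_p$ have columns $R_{k(i),p}(z_i-\bar z_{k(i)})$, and put $r_p=R_{1,p}\bar z_1-R_{2,p}\bar z_2$. Then
$$M_p^\top Q^\top H=\begin{pmatrix}0\\W_p\end{pmatrix},\qquad M_p^\top Q^\top c=\begin{pmatrix}1\\r_p\end{pmatrix}. \tag{A.1}$$
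Denote the limits of $M_p$ and $W_p$ by $M$ and $W$. Any $m_k+1$ scores of class $k$ are almost surely affinely independent. Hence $W$ has rank $m$, $M$ has rank $m+1$, and $\Omega\succ0$.

Let $N_k$ project onto the vectors $a$ in the range of $H_k$ that satisfy $\sum_{k(i)=k}a_iz_i=0$. Its rank is $n_k-m_k-1\ge1$, and $SN_k=0$. Put
$$N=N_1+N_2,\qquad \Sigma=Q^\top TQ,\qquad V=(M^\top\Sigma^{-1}M)^{-1}.$$
The Woodbury identity gives
$$M^\top(M\Gamma M^\top+\Sigma)^{-1}M=(\Gamma+V)^{-1}. \tag{A.2}$$

**Lemma A.1.** *Suppose that Assumptions 1 and 2 hold. All limits below are in probability.*

*(i) If $\mathcal V$ is independent of a noise vector $e$ and $\dim\mathcal V\le q_p=o(p)$, then $P_{\mathcal V}e=o_P(\sqrt p)$. Also $\Theta^\top E=o_P(p)$ and $p^{-1}E^\top E\to T$.*

*(ii) We have $\hat N_k\to N_k$ and $\hat T\to T$. Under Assumption 3, conditionally on the scores, $\hat N_k-N_k=O_P(p^{-1/2})$.*

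*(iii) We have $p^{-1}\Theta^\top P_{\mathcal S_X}\Theta\to\Gamma_0:=\Gamma(\Gamma+V)^{-1}\Gamma\succ0$, and $\mathsf d(\Gamma_0)=D_0$.*

*(iv) Put $v_0=\Gamma_0^{-1}\iota$ and $\xi=(\Gamma+V)^{-1}Vv_0$. For each fixed $y\ne0$, $\mathbb P(\xi^\top y=0)=0$.*

*Proof.* (i) The expectation of $\|P_{\mathcal V}e\|^2$ is at most the sum of the $q_p$ largest eigenvalues of $\Psi_k$. Taking $\mathcal V=\operatorname{span}(\Theta)$ gives the second claim. For $i\neq i'$, we have $\mathbb E(e_i^\top e_{i'})^2=\operatorname{tr}(\Psi_{k(i)}\Psi_{k(i')})=o(p^2)$. The diagonal of $p^{-1}E^\top E$ converges by assumption.

(ii) By (i),
$$p^{-1}H_kX^\top XH_k=J_kW_p^\top W_pJ_k+\tau_k^2H_k+o_P(1).$$
Within the range of $H_k$, the kernel of the first term is the range of $N_k$ for large $p$. The other $m_k$ eigenvalues of that term have positive limits. The perturbation bound now gives both convergences. Under Assumption 3, replace $\tau_k^2$ by $p^{-1}\operatorname{tr}\Psi_k$. Each entry of the remainder then has conditional mean zero and variance $O(1/p)$, which gives the rate.

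(iii) By (2.1) and (i),
$$p^{-1}Q^\top X^\top XQ\to M\Gamma M^\top+\Sigma\succ0,\qquad p^{-1}Q^\top X^\top\Theta\to M\Gamma. \tag{A.3}$$
With (A.2), this gives the limit $\Gamma_0$.

The matrix $V$ does not depend on the choice of $Q$. Take $Q$ to consist of $c/\|c\|$ and orthonormal bases of the ranges of $H_1$ and $H_2$. Then $\Sigma$ is diagonal and $c^\top Tc=\kappa$, so (A.1) gives
$$V^{-1}=\kappa^{-1}\binom1r\binom1r^{\!\top}+\begin{pmatrix}0&0\\0&\Omega\end{pmatrix}.$$
Inverting, we obtain
$$\binom{a_0}{a}^{\!\top}V\binom{b_0}{b}=\kappa a_0b_0+(a-a_0r)^\top\Omega^{-1}(b-b_0r). \tag{A.4}$$
Since $\Gamma_0^{-1}=\Gamma^{-1}+\Gamma^{-1}V\Gamma^{-1}$ and $\Gamma^{-1}\iota=\delta_\perp^{-2}(1,-\gamma^\top)^\top$, formula (3.2) follows.

(iv) The identity $V\Gamma^{-1}(\Gamma+V)=(\Gamma+V)\Gamma^{-1}V$ gives $\xi=\Gamma^{-1}V\Gamma^{-1}\iota$. Write $\Gamma^{-1}y=(b_0,b^\top)^\top$. By (A.4),
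$$\delta_\perp^2\,\xi^\top y=\kappa b_0-(\gamma+r)^\top\Omega^{-1}(b-b_0r).$$
If $m=0$, this is a nonzero constant. Otherwise it is a rational function of the scores. Translating the scores within each class keeps $\Omega$ fixed and moves $r$ over all of $\mathbb R^m$. As a polynomial in $r$, the expression has a nonzero quadratic part if $b_0\ne0$, and a nonzero linear part if $b_0=0$. It is therefore not identically zero, and its zero set is Lebesgue null. ∎

## Appendix B. Proofs under the General Model

### B.1. Calibration Implies Piling

**Lemma B.1.** *Suppose that Assumptions 1 and 2 hold, and let $\hat E$ be calibrated and independent of the test data. Put*
$$\hat\Theta=\hat XQM_p(M_p^\top M_p)^{-1},\qquad \hat\Gamma=p^{-1}\hat\Theta^\top\hat\Theta,$$
*and let $\hat v$ be the minimizer in $\mathsf d(\hat\Gamma)$. Then Theorem 3.1(i) and Theorem 4.1(i) hold. Moreover, $\hat v=O_P(1)$ and*
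$$\hat\Gamma\succeq\Gamma_0+o_P(1),\qquad \hat D\hat w=p^{-1/2}\hat\Theta\hat v+o_P(1),\qquad \hat D=\mathsf d(\hat\Gamma)+o_P(1). \tag{B.1}$$

*Proof.* Put $\Delta=E-\hat E$. Then $\hat XQ=\Theta M_p^\top+\Delta Q$, and (3.4) gives $(\hat XQ)^\top\Delta=o_P(p)$. Since $\hat XQ(I-P_{M_p})=\Delta Q(I-P_{M_p})$,
$$\|\hat XQ(I-P_{M_p})\|^2=\operatorname{tr}\{(I-P_{M_p})(\hat XQ)^\top\Delta Q\}=o_P(p).$$
Hence
$$\hat XQ=\hat\Theta M_p^\top+o_P(\sqrt p). \tag{B.2}$$

Next, $\hat\Theta-\Theta=\Delta QM_p(M_p^\top M_p)^{-1}$. So (3.4) and (A.3) give
$$\hat\Theta^\top\Delta=o_P(p),\qquad \hat\Theta^\top(\hat\Theta-\Theta)=o_P(p),\qquad P_{\mathcal S_X}(\hat\Theta-\Theta)=o_P(\sqrt p). \tag{B.3}$$
The last relation implies $\hat\Gamma\succeq p^{-1}\hat\Theta^\top P_{\mathcal S_X}\hat\Theta=\Gamma_0+o_P(1)$. In particular, $\hat\Gamma$, $\hat\Gamma^{-1}$ and $\hat v$ are $O_P(1)$.

Write $\hat\Theta=[\hat\Theta_1,\hat\Theta_2]$, where $\hat\Theta_1$ is the first column. By (A.1) and (B.2),
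$$\hat XH=\hat\Theta_2W_p+o_P(\sqrt p),\qquad \hat\mu_1-\hat\mu_2=\hat\Theta_1+\hat\Theta_2r_p+o_P(\sqrt p).$$
The matrix $p^{-1/2}\hat\Theta_2W_p$ has rank at most $m$, and its $m$th singular value is bounded away from zero in probability. Thus $P_{\hat{\mathcal U}}-P_{\hat\Theta_2}=o_P(1)$. Since $(I-P_{\hat\Theta_2})\hat\Theta_1=\hat\Theta\hat v$, we obtain (B.1), and therefore $\hat D\ge D_0-o_P(1)$.

It follows also that $P_{\hat{\mathcal S}}-P_{\hat\Theta}=o_P(1)$. By (B.3),
$$P_{\hat{\mathcal S}}\Theta=\hat\Theta+o_P(\sqrt p),\qquad P_{\hat{\mathcal S}}\Delta=o_P(\sqrt p).$$
A test observation of class $k$ satisfies
$$Y-\hat\mu_k=\sqrt p\,UR_{k,p}(z-\bar z_k)+e-\Delta J_k1_n/n_k .$$
Applying Lemma A.1(i) to $e$, we get
$$P_{\hat{\mathcal S}}(Y-\hat\mu_k)=\hat\Theta_2R_{k,p}(z-\bar z_k)+o_P(\sqrt p).$$
This vector is within $o_P(\sqrt p)$ of $\hat{\mathcal U}$, which proves Theorem 3.1(i).

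Taking the inner product with $\hat w$ gives $p^{-1/2}\hat w^\top(Y-\hat\mu_k)=o_P(1)$. Since $p^{-1/2}\hat w^\top(\hat\mu_1-\hat\mu_2)=\hat D$ and $D_0>0$ almost surely, Theorem 4.1(i) follows. ∎

### B.2. Analysis of Algorithm 1

Put $\mathcal W=\mathcal S_X+\mathcal F$. We show that
$$\hat E=P_{\mathcal W}E+o_P(\sqrt p). \tag{B.4}$$

The space $\mathcal F$ is independent of the held-out noise $E_{\mathcal O}$, so $P_{\mathcal F}E_{\mathcal O}=o_P(\sqrt p)$.

The rank of $N$ equals $|\mathcal R|$. No nonzero vector in its range is supported on $\mathcal O$, because the held-out scores of each class are affinely independent. Hence $N_{\mathcal R\mathcal R}$ is invertible. Since $SN=0$,
$$XN_{\cdot\mathcal R}(N_{\mathcal R\mathcal R})^{-1}=E_{\mathcal R}+E_{\mathcal O}N_{\mathcal O\mathcal R}(N_{\mathcal R\mathcal R})^{-1}.$$
The ranges of $N$ and $\hat N$ lie in that of $H$, and $XH=O_P(\sqrt p)$. Replacing $N$ by $\hat N$ on the left therefore costs $o_P(\sqrt p)$. It follows that $\hat E_1=P_{\mathcal F}E+o_P(\sqrt p)$.

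By construction, $\mathcal W$ is the orthogonal sum of $\mathcal F$ and $\operatorname{span}(Z)$. Since $C^\top1_n=0$, Lemma A.1(i) gives $XC=O_P(\sqrt p)$ and $C^\top X^\top E=pC^\top T+o_P(p)$. Consequently,
$$Z^\top E=C^\top(p\hat T-X^\top\hat E_1)+o_P(p),\qquad p^{-1}Z^\top E_{\mathcal O}\xrightarrow{P}T_{\mathcal O\mathcal O}.$$
The second limit is invertible and $E_{\mathcal O}=O_P(\sqrt p)$, so $(Z^\top Z/p)^{-1}=O_P(1)$. The second term in step 4 of the algorithm is therefore $P_ZE+o_P(\sqrt p)$. This proves (B.4).

The columns of $XQ$ and $\hat E$ lie in $\mathcal W$, so (B.4) implies (3.4). It also gives $\hat XQ=P_{\mathcal W}\Theta M_p^\top+o_P(\sqrt p)$, and hence $\hat\Theta=P_{\mathcal W}\Theta+o_P(\sqrt p)$. Lemma B.1 now proves Theorem 3.1(i), Theorem 3.1(ii) and Theorem 4.1(i) for Algorithm 1. ∎

## Appendix C. Attainment of the Optimal Distance

In this appendix Assumptions 1–3 hold. We condition on the training scores and on the frequencies $\omega_l$, and take $p$ large. Constants $K$ may depend on the conditioned values but not on $p$. Conditional convergence in probability implies unconditional convergence, by dominated convergence.

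Let $x_j^\top$ and $\varepsilon_j^\top$ be the rows of $XQ$ and $E$. Put $\Sigma_\psi=Q^\top T_\psi Q$ and $h_p(x)=\mathsf E_p(\varepsilon\mid x)$. Let $E_*$ and $\Theta_*$ have rows $h_p(x_j)^\top$ and $\eta_p(x_j)^\top$.

We have $M_p(\theta-\eta_p)=-Q^\top(\varepsilon-h_p)$. Together with Jensen's inequality and the full rank of $M$, this gives
$$(X-E_*)Q=\Theta_*M_p^\top,\qquad \mathsf E_p\|h_p\|^4+\mathsf E_p\|\theta-\eta_p\|^4\le K. \tag{C.1}$$

### C.1. Two Lemmas

The first lemma uses the Hermite expansion that underlies Gebelein's inequality.

**Lemma C.1.** *For a real function $g$ with $\mathsf E_pg(\theta,\varepsilon)^2<\infty$, the average $p^{-1}\sum_jg(\theta_j,\varepsilon_j)$ has mean $\mathsf E_pg$ and variance at most $(\overline\psi/\underline\psi)\,p^{-1}\mathsf E_pg^2$.*

*Proof.* The mean follows from the definition of $\mathsf E_p$. Let $C_k$ be the correlation matrix of $\Psi_k$, so that $C_k\preceq(\overline\psi/\underline\psi)I$. Expand $g(\theta_j,\varepsilon_j)$ in orthonormal Hermite polynomials of the standardized entries of $\varepsilon_j$. For a multi-index $\nu\in\mathbb N_0^n$, collect the $p$ coefficients in a vector $a_\nu$. Then
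$$\operatorname{Var}\sum_jg(\theta_j,\varepsilon_j)=\sum_{\nu\ne0}a_\nu^\top C^{(\nu)}a_\nu,\qquad C^{(\nu)}_{jj'}=\prod_{i=1}^n(C_{k(i)})_{jj'}^{\nu_i}.$$
For $\nu\neq0$, the matrix $C^{(\nu)}$ is the entrywise product of some $C_k$ with a correlation matrix. The Schur product theorem gives $C^{(\nu)}\preceq(\overline\psi/\underline\psi)I$. Parseval's identity completes the proof. ∎

Apply the lemma to the entries of $x(\varepsilon-h_p)^\top$ and $h_p(\varepsilon-h_p)^\top$, which have $\mathsf E_p$-mean zero. We have $\mathsf E_p\|\theta\|^4\le p^{-1}\|\Theta\|^4=O(p)$. By (C.1) and the Cauchy–Schwarz inequality, these entries have second moments $O(\sqrt p)$. This proves the first half of
$$[XQ,\ E_*]^\top(E-E_*)=o_P(p),\qquad p^{-1}\Theta_*^\top\Theta_*=\Gamma_*+o_P(1). \tag{C.2}$$
The first half and (C.1) imply $\Theta_*^\top(\Theta-\Theta_*)=o_P(p)$. Lemma C.1 also gives
$$p^{-1}(\Theta-\Theta_*)^\top(\Theta-\Theta_*)=\mathsf E_p(\theta-\eta_p)(\theta-\eta_p)^\top+o_P(1)=p^{-1}\Theta^\top\Theta-\Gamma_*+o_P(1).$$
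The second half of (C.2) follows.

**Lemma C.2.** *Suppose that $G_p\to G$ weakly along a subsequence. Let $\mathsf E$ refer to model (3.5) with $G,M$ in place of $G_p,M_p$, and put $h(x)=\mathsf E(\varepsilon\mid x)$. Along that subsequence, for every bounded measurable $g:\mathbb R^{n-1}\to\mathbb R^n$,*
$$\mathsf E_p(h_p-g)(h_p-g)^\top\to\mathsf E(h-g)(h-g)^\top .$$

*Proof.* Let $\phi_\psi$ be the $N(0,\Sigma_\psi)$ density and $\varphi_p$ the marginal density of $x$. Then
$$\varphi_p(x)=\int\phi_\psi(x-M_p\theta)\,dG_p,$$
$$h_p(x)\varphi_p(x)=\int T_\psi Q\Sigma_\psi^{-1}(x-M_p\theta)\,\phi_\psi(x-M_p\theta)\,dG_p .$$
Both integrands are bounded continuous functions of $(M_p\theta,\psi)$, whose law converges weakly. Thus $\varphi_p\to\varphi>0$ and $h_p\to h$ pointwise, where $\varphi$ is the density of $x$ under $\mathsf E$. By Scheffé's lemma, $\varphi_p\to\varphi$ in $L^1$. The claim therefore holds when each entry of the integrand is truncated at a fixed level. The fourth moment bound in (C.1) makes the truncation error uniformly small. ∎

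### C.2. Analysis of Algorithm 2

We show that $\hat E=E_*+o_P(\sqrt p)$.

*Step 1: each frequency splits the noise into independent parts.* Define $B_t$ as $\hat B_t$, with $N_k$ in place of $\hat N_k$. Then $SB_t=0$, and $t^\top J_kB_t=t^\top J_k$ for $k=1,2$. For every $a\in\mathbb R^n$,
$$\operatorname{Cov}\{Et,\ E(I-B_t)a\}=\sum_{k=1}^2\{t^\top J_k(I-B_t)a\}\Psi_k=0 .$$
Since $E$ is Gaussian, we conclude that
$$E-XB_t=E(I-B_t)\ \text{ is independent of }\ Xt. \tag{C.3}$$

*Step 2: $\hat\Xi$ estimates $F^\top E_*$.* The variable $\|N_kt_l\|^2$ is chi-squared with at least one degree of freedom. By the Borel–Cantelli lemma, almost every frequency sequence satisfies $\|t_l\|\le Kl$ and $\|N_kt_l\|\ge1/(Kl^2)$ for all $l$. Almost every sequence $(\omega_l)$ is also dense. Fix a sequence with these properties.

For $l\le L$ we have $\|B_{t_l}\|\le KL^3$. Lemma A.1(ii) and the identity
$$\Big\|\frac a{\|a\|^2}-\frac b{\|b\|^2}\Big\|=\frac{\|a-b\|}{\|a\|\,\|b\|}$$
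give $\max_{l\le L}\|\hat B_{t_l}-B_{t_l}\|=O_P(L^6p^{-1/2})$.

A column $f$ of $F$ with frequency $t$ satisfies $\|f\|^2\le p$. The corresponding row of $\hat\Xi-F^\top E_*$ is
$$f^\top XH(\hat B_t-B_t)-f^\top E(I-B_t)+f^\top(E-E_*).$$
The first term is $O_P(L^6\sqrt p)$, uniformly over the columns. By (C.3), the second has mean square at most $KL^6p$. By Lemma C.1, the third has mean zero and mean square at most $Kp$. Hence $\hat\Xi-F^\top E_*=O_P(L^7\sqrt p)$.

The operator norm of $F(F^\top F+\sqrt pI)^{-1}$ is at most $p^{-1/4}/2$. Therefore
$$\hat E=\tilde E+o_P(\sqrt p),\qquad \tilde E:=F(F^\top F+\sqrt pI)^{-1}F^\top E_* .$$

*Step 3: approximation.* Since $\tilde E$ is a ridge regression fit,
$$\|E_*-\tilde E\|^2\le\|E_*-Fb\|^2+\sqrt p\,\|b\|^2$$
for every coefficient matrix $b$. From any subsequence, extract a further one along which $G_p$ converges. Let $g$ be a fixed $\mathbb R^n$-valued trigonometric polynomial with frequencies among the $\omega_l$. Along this subsequence, Lemma C.2 gives
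$$\limsup p^{-1}\mathbb E\|E_*-\tilde E\|^2\le\mathsf E\|h-g\|^2 .$$

Such polynomials are dense in $L^2(\varphi)$. Indeed, if $u$ is orthogonal to all of them, the Fourier transform of $u\varphi\in L^1$ is continuous and vanishes on a dense set, so $u=0$. The right side can thus be made arbitrarily small. Since the initial subsequence was arbitrary, $\tilde E=E_*+o_P(\sqrt p)$.

*Step 4: conclusion.* By (C.2), $\hat E$ is calibrated. By (C.1) and (C.2),
$$\hat\Theta=\Theta_*+o_P(\sqrt p),\qquad \hat\Gamma=\Gamma_*+o_P(1). \tag{C.4}$$
Lemma B.1 now proves Theorem 3.1(i), Theorem 3.1(iii) and Theorem 4.1(i) for Algorithm 2. ∎

## Appendix D. The Upper Bound

**Lemma D.1.** *Suppose that Assumptions 1–3 hold. If $\mathcal V$ is symmetric and $\dim\mathcal V=o_P(p)$, then $P_{\mathcal V}(\Theta-\Theta_*)=o_P(\sqrt p)$.*

The proof permutes variables whose centered data are nearly equal. Such a permutation changes the log-likelihood by only a small multiple of $p$, even when the noise is correlated.

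*Proof.* Choose $q_p=o(p)$ with $\mathbb P(\dim\mathcal V>q_p)\to0$, and replace $\mathcal V$ by $\{0\}$ when its dimension exceeds $q_p$. This preserves symmetry. Condition on the scores and on any randomization. By translation invariance, $\mathcal V$ is a function of $\mathbf x=XQ$. Fix $\epsilon>0$.

*Step 1: reduction to a bounded deterministic matrix.* By (C.1) and $\mathsf E_p\|x\|^2\le K$, there is a cube $\mathcal K\subset\mathbb R^{n-1}$ such that
$$\mathsf E_p\big[\|\theta-\eta_p\|^2;\ x\notin\mathcal K\big]\le\epsilon^2 .$$
Since $\|M_p\theta\|\ge\|\theta\|/K$ and the noise has Gaussian tails, there is an $\alpha>0$ such that
$$\mathsf E_p\big[\|\theta\|^2;\ \|\theta\|>\alpha,\ x\in\mathcal K\big]\le\epsilon^2 .$$
Neither $\mathcal K$ nor $\alpha$ depends on $p$. Let $\Theta^\alpha$ be $\Theta$ with its rows of norm greater than $\alpha$ set to zero.

On $\mathcal K$, the function $\eta_p(x)=\varphi_p(x)^{-1}\int\theta\,\phi_\psi(x-M_p\theta)\,dG_p$ is Lipschitz, with a constant $K_\epsilon$ free of $p$. To see this, note that $(1+\|\theta\|)(\phi_\psi+\|\nabla\phi_\psi\|)(x-M_p\theta)$ is uniformly bounded for $x\in\mathcal K$. Also, $\varphi_p$ is bounded below on $\mathcal K$, because $G_p$ is tight.

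Partition $\mathcal K$ into finitely many congruent cubes of diameter $\rho\le\min(1,\epsilon/K_\epsilon)$. The number $\rho$ does not depend on $p$ and will be chosen in Step 3. Let $I_\ell$ be the set of $j$ for which $x_j$ lies in cube $\ell$. Define three orthogonal projections of $\mathbb R^p$:

- $\mathsf D$ sets the coordinates outside $\bigcup_\ell I_\ell$ to zero.
- $\mathsf P$ does the same and then averages within each $I_\ell$.
- $\mathsf C=\mathsf D-\mathsf P$.

Then
$$\Theta-\Theta_*=(I-\mathsf D)(\Theta-\Theta_*)+\mathsf C(\Theta-\Theta^\alpha)-\mathsf C\Theta_*+\mathsf P(\Theta-\Theta_*)+\mathsf C\Theta^\alpha. \tag{D.1}$$
The first two terms each have mean square at most $\epsilon^2p$. The third has norm at most $K_\epsilon\rho\sqrt p\le\epsilon\sqrt p$. The squared norm of the fourth is
$$\sum_{\ell:\,I_\ell\neq\emptyset}|I_\ell|^{-1}\Big\|\sum_{j\in I_\ell}\{\theta_j-\eta_p(x_j)\}\Big\|^2 .$$
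By Lemma C.1, each inner sum has mean zero and variance $O(p)$, and each $|I_\ell|/p$ is bounded away from zero in probability. So the fourth term is $O_P(1)$. It remains to bound the projection of the fifth.

*Step 2: random permutations.* Let $b$ be a column of $\Theta^\alpha$, and put
$$\mathcal B=\{\mathbf x:\ \|P_{\mathcal V(\mathbf x)}\mathsf C(\mathbf x)b\|>\epsilon\sqrt p\}.$$
Fix $\mathbf x$. Let $\Pi$ be uniform on the group $\mathcal G(\mathbf x)$ of permutations that preserve every $I_\ell$ and fix all other indices. Then $\mathsf C(\Pi\mathbf x)=\mathsf C(\mathbf x)$. By symmetry, $\Pi\mathbf x\in\mathcal B$ if and only if $\|P_{\mathcal V(\mathbf x)}\zeta\|>\epsilon\sqrt p$, where $\zeta=\Pi^\top\mathsf C(\mathbf x)b$.

Each $\zeta_j$ has mean zero and lies in an interval of length $2\alpha$. Independent uniform permutations within blocks produce negatively associated coordinates. For such coordinates, $\mathbb E\prod_jg_j(\zeta_j)\le\prod_j\mathbb Eg_j(\zeta_j)$ whenever the $g_j\ge0$ are all nondecreasing or all nonincreasing. Both facts are due to Joag-Dev and Proschan (1983).

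For a unit vector $u$ with positive and negative parts $u_+,u_-$, the Cauchy–Schwarz inequality and Hoeffding's lemma therefore give
$$\mathbb E_\Pi e^{\lambda u^\top\zeta}\le\big(\mathbb E_\Pi e^{2\lambda u_+^\top\zeta}\ \mathbb E_\Pi e^{-2\lambda u_-^\top\zeta}\big)^{1/2}\le e^{\lambda^2\alpha^2}.$$
The unit sphere of $\mathcal V(\mathbf x)$ has a $1/2$-net with at most $5^{q_p}$ points. Chernoff's bound and a union bound yield
$$\mathbb P_\Pi(\Pi\mathbf x\in\mathcal B)\le5^{q_p}\exp\{-\epsilon^2p/(16\alpha^2)\}. \tag{D.2}$$

*Step 3: change of measure.* Let $\Phi$ be the joint Gaussian density of $\mathbf x$. The eigenvalues of its covariance lie in $[\underline\psi,\overline\psi]$. The event
$$\mathcal E=\{\|\mathbf x-\Theta M_p^\top\|^2\le2n\overline\psi p\}$$
has probability tending to one.

Every $\Pi\in\mathcal G(\mathbf x)$ satisfies $\|\Pi^{-1}\mathbf x-\mathbf x\|\le\rho\sqrt p$. Expanding the quadratic form in $\log\Phi$ gives, on $\mathcal E$,
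$$\Phi(\mathbf x)\le e^{K_0\rho p}\,\Phi(\Pi^{-1}\mathbf x),\qquad K_0=\{(2n\overline\psi)^{1/2}+1/2\}/\underline\psi .$$

The values of $\mathbf x$ split into finitely many regions, on each of which the sets $I_\ell$ are constant. The group attached to a region preserves that region and its Lebesgue measure. Average the last inequality over the group, and change variables in each region. With (D.2), this gives
$$\mathbb P(\mathcal B\cap\mathcal E)\le e^{K_0\rho p}\int\mathbb P_\Pi(\Pi\mathbf x\in\mathcal B)\,\Phi(\mathbf x)\,d\mathbf x\le5^{q_p}\exp\Big\{K_0\rho p-\frac{\epsilon^2p}{16\alpha^2}\Big\}.$$
Choose $\rho$ so that also $K_0\rho\le\epsilon^2/(32\alpha^2)$. Then $\mathbb P(\mathcal B)\to0$.

Applying this to each of the $m+1$ columns shows that $\|P_{\mathcal V}\mathsf C\Theta^\alpha\|\le\epsilon\sqrt{(m+1)p}$ with probability tending to one. Since $\epsilon$ is arbitrary, (D.1) proves the lemma. ∎

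**Proof of Theorem 4.1(ii).** Given $w$, the variable $p^{-1/2}w^\top(Y-Y')$ for class $k$ is centered normal, with variance at least $2\|R_{k,p}^\top U^\top w\|^2$. Second data piling forces this variance to tend to zero in probability for both classes. Since $[R_1,R_2]$ has rank $m$, we get $U^\top w=o_P(1)$.

The vector $\hat v$ is $O_P(1)$ and has first entry one. Using Lemma A.1(i), then Lemma D.1 with (C.4), and finally (B.1), we obtain
$$\begin{aligned}
p^{-1/2}w^\top(Y_1-Y_2)&=p^{-1/2}w^\top\Theta\hat v+o_P(1)\\
&=p^{-1/2}w^\top\hat\Theta\hat v+o_P(1)\\
&=D_*\,w^\top\hat w+o_P(1).
\end{aligned}$$
The remaining claims follow because $D_*\ge D_0-o_P(1)$ and $D_0>0$. ∎

**Proof of Theorem 3.1(iv).** Write the test noise, in distribution, as a sum of independent $N(0,\underline\psi I)$ and $N(0,\Psi_k-\underline\psi I)$ vectors. Condition on everything except the first summand. The squared distance from $p^{-1/2}P_{\mathcal V}Y$ to $\mathcal L_k$ is then $\underline\psi/p$ times a noncentral chi-squared variable with at least $\dim\mathcal V-m$ degrees of freedom. This distance tends to zero in probability, so $\dim\mathcal V=o_P(p)$.

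Let $w\in\mathcal V$ be the unit common normal along the shortest segment from $\mathcal L_2$ to $\mathcal L_1$, with $w=0$ if the flats coincide. Concentration on the flats implies that $w$ yields second data piling and that
$$\operatorname{dist}(\mathcal L_1,\mathcal L_2)=p^{-1/2}w^\top(Y_1-Y_2)+o_P(1).$$
The identity in the preceding proof needs only $\|w\|\le1$. It bounds the right side by $D_*+o_P(1)$. ∎

## Appendix E. Proofs for Section 5

### E.1. Proof of Theorem 5.1

Fix the scores. We have
$$\Gamma_*=p^{-1}\Theta^\top\Theta-\mathsf E_p\operatorname{Cov}(\theta\mid x),$$
$$M_p\,\mathsf E_p\operatorname{Cov}(\theta\mid x)\,M_p^\top=Q^\top(\mathsf E_pT_\psi-\mathsf E_ph_ph_p^\top)Q .$$
By Lemma C.2, $\Gamma_*\to\Gamma_\infty:=\Gamma-\mathsf E\operatorname{Cov}(\theta\mid x)$. Note that $G$ has finite second moments, by Fatou's lemma. Also $\mathsf E_pT_\psi\to T$, since Assumptions 2 and 3 imply $p^{-1}\operatorname{tr}\Psi_k\to\tau_k^2$.

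For fixed $v$, let $\beta_p^\top x$ be the least squares linear predictor of $v^\top\theta$ under $\mathsf E_p$, without intercept. Then $\beta_p\to\beta=(M\Gamma M^\top+\Sigma)^{-1}M\Gamma v$, and
$$v^\top\Gamma_*v=\mathsf E_p(\beta_p^\top x)^2+\mathsf E_p(v^\top\eta_p-\beta_p^\top x)^2. \tag{E.1}$$
The first term tends to $v^\top\Gamma_0v$. Hence $\Gamma_\infty\succeq\Gamma_0$, and $D_*\to D_\infty=\mathsf d(\Gamma_\infty)\ge D_0$.

(i) Suppose that $D_\infty=D_0$ at the given scores. The minimizer for $\Gamma_\infty$ is then also a minimizer for $\Gamma_0$, so it is proportional to $v_0$. For $v=v_0$, the last term in (E.1) therefore tends to zero. Consequently, for every $\omega$,
$$\mathsf E_p\big[(v_0^\top\theta-\beta_p^\top x)e^{\mathrm i\omega^\top x}\big]\to0 .$$
Bounded second moments give uniform integrability, so the corresponding expectation under $\mathsf E$ is zero.

By (A.2), $v_0-M^\top\beta=\xi$. Let $\chi_\psi$ be the conditional characteristic function of $\theta$ given $\psi$ under $G$. Integrating out the Gaussian noise, we obtain
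$$\int\big\{\xi^\top\nabla\chi_\psi(M^\top\omega)+(\beta^\top\Sigma_\psi\omega)\,\chi_\psi(M^\top\omega)\big\}\,e^{-\omega^\top\Sigma_\psi\omega/2}\,dG(\psi)=0 . \tag{E.2}$$

Choose a unit vector $u_k$ in the range of $Q^\top N_k$, for $k=1,2$. These two vectors are orthogonal, and they satisfy $M^\top u_k=0$, $\Sigma_\psi u_k=\psi^{(k)}u_k$ and $\beta^\top u_k=0$. In (E.2), take
$$\omega=M(M^\top M)^{-1}s+a_1u_1+a_2u_2 .$$
The expression in braces does not depend on $a_1,a_2$. The exponential acquires the factor $\exp\{-(a_1^2\psi^{(1)}+a_2^2\psi^{(2)})/2\}$. By uniqueness of Laplace transforms of finite measures, the expression in braces vanishes for almost every $\psi$.

Apply this to rational $s$ and use continuity. For almost every $\psi$ and all $s$,
$$\xi^\top\nabla\chi_\psi(s)=-\{\beta^\top\Sigma_\psi M(M^\top M)^{-1}s\}\,\chi_\psi(s). \tag{E.3}$$

Now suppose that $D_\infty=D_0$ with positive probability. By Lemma A.1(iv), the corresponding values of $\xi$ do not lie in a hyperplane. We can thus choose $m+1$ score configurations at which (E.3) holds, with linearly independent vectors $\xi$. Since $G$ does not depend on the scores, these equations combine to
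$$\nabla\chi_\psi(s)=-\Lambda_\psi s\,\chi_\psi(s)$$
for some real matrix $\Lambda_\psi$. Solving along rays from the origin gives $\chi_\psi(s)=\exp(-s^\top\Lambda_\psi s/2)$, the characteristic function of a centered normal law.

If the entries of $\Theta$ are uniformly bounded, such a law must be the point mass at zero. Boundedness also gives $\mathsf E\,\theta\theta^\top=\Gamma\succ0$, a contradiction.

(ii) If $\psi$ is constant, then $\Sigma_\psi=\Sigma$. The definition of $\beta$ gives $\Sigma\beta=M\Gamma\xi$, so the coefficient in braces in (E.3) equals $\xi^\top\Gamma s$. Equality with positive probability therefore forces $\Lambda_\psi=\Gamma$, that is, $\theta\sim N(0,\Gamma)$.

Conversely, if $\theta\sim N(0,\Gamma)$, then $\operatorname{Cov}(\theta\mid x)=\Gamma-\Gamma_0$ by (A.2). Hence $\Gamma_\infty=\Gamma_0$. ∎

### E.2. Proof of Proposition 5.2

Put $\mathcal W=\mathcal S_X+\mathcal F$. By Theorem 3.1(ii), it suffices to study $D(\mathcal W)$.

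(i) The vector $f=(I-P_{\mathcal S_X})1_p$ lies in $\mathcal W$, is orthogonal to $\mathcal S_X$, and satisfies $\|f\|^2\le p$. With $y_p=p^{-1}\Theta^\top f$, it follows that
$$p^{-1}\Theta^\top P_{\mathcal W}\Theta\succeq p^{-1}\Theta^\top P_{\mathcal S_X}\Theta+y_py_p^\top .$$
Lemma A.1(i) gives $p^{-1}Q^\top X^\top1_p\to M\bar\theta$ in probability. By (A.2) and (A.3), $y_p\to y=V(\Gamma+V)^{-1}\bar\theta$.

Take $D_1=\mathsf d(\Gamma_0+yy^\top)$. The minimizer for $\Gamma_0$ is unique and proportional to $v_0$, so $D_1=D_0$ would require $v_0^\top y=0$. But $v_0^\top y=\xi^\top\bar\theta$, which is almost surely nonzero by Lemma A.1(iv).

(ii) Let $I$ be the support of $\mu$, and let $I'\subset I$ consist of its unselected indices. Every unselected index has $d_j^2\le\|d\|^2/q_p$. Thus
$$\|d_{I'}\|^2\le|I|\,\|d\|^2/q_p=o_P(p).$$
The bounded loadings and Lemma A.1(i) give $\|(d-\mu)_I\|^2=o_P(p)$. Hence $\|\mu_{I'}\|=o_P(\sqrt p)$, and so $P_{\mathcal W}\mu=\mu+o_P(\sqrt p)$.

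The bounded loadings and $|I|=o(p)$ also give $\gamma=0$. The first row of $p^{-1}\Theta^\top P_{\mathcal W}\Theta$ therefore tends to $(\delta^2,0,\dots,0)$. This matrix dominates $\Gamma_0+o_P(1)$, so its lower right block has an inverse of order $O_P(1)$. It follows that $D(\mathcal W)\to\delta$ in probability. Finally, (3.2) gives $D_0\le\delta^2/(\delta^2+\kappa)^{1/2}$. ∎
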